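\documentclass[letterpaper]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,paralist}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof-of-claim}[1]{\noindent{\bf Proof of Claim #1}\hspace*{1em}}{\qed\par\medskip}
\newenvironment{remark}{\par\medskip\noindent{\bf Remark}\hspace*{1em}}{\par\medskip}

\title{A Short Proof for Learning Abduction\\ under Partial Observability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

{\em Abduction} asks what could account for a given condition. \citet{juba16} posed it as a learning problem: from random examples and a Boolean query $c$, find a $k$-DNF that is often satisfied ({\em plausibility}) and under which $c$ seldom fails ({\em entailment}). \citet{zmj17} approximated the best error rate within a factor $\tilde O(\sqrt{n^k})$ on $n$ attributes. \citet{jlm18} allowed the examples to be partial, and showed that a short explanation permits a much better factor. Their main theorem says that if some $r$-term $k$-DNF has plausibility at least $(1+\gamma)\mu$ and error at most $(1-\gamma)\epsilon$, then in polynomial time and with probability $1-\delta$ one can find a $k$-DNF with plausibility at least $(1-\gamma)\mu$ and error
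\begin{equation}\label{old}
\tilde O\big(r\,(\log\log n+\log k+\log\log\tfrac1\delta+\log\tfrac1\gamma)\,(1+\gamma)\,\epsilon\big).
\end{equation}

Their algorithm first deletes the terms that make too many errors and then covers the sample with the survivors. Its analysis takes two concentration arguments for the deletion, two more for the cover, and the partial set cover theorem of \citet{slavik97}. The size of the cover and the size of the sample each depend on the other, and a further lemma resolves this. \citet{hjlw19} carry the result over to real-valued losses. The closest alternative argument we know is that of \citet{cjllr20}, for conditional regression. They run a weighted greedy cover that skips terms of small gain, and build on the analysis of Zhang et al. Their factor is also $r$ times a logarithm of the sample size.

This note proves the theorem with one greedy loop, one elementary claim about that loop, and one concentration argument. In round $j$, the loop takes the most plausible one-term extension whose empirical error is at most $(r+j)\epsilon$. The error is thus controlled by construction, and a single inequality shows both that a good extension is allowed and that it makes progress. There is no deletion stage, no appeal to a set cover theorem, and no circular condition on the sample size. The conclusion is also slightly stronger. Concretely, we obtain plausibility $\mu$ and error at most $r(4+\ln\frac1\gamma)(1+\gamma)\epsilon$, which, unlike \eqref{old}, does not depend on $n$, $k$, or $\delta$.

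\section{Preliminaries}

There are $n$ Boolean attributes. Let $T$ be the set of {\em terms}, the conjunctions of at most $k$ literals, so that $|T|\le(2n+1)^k$. We identify a $k$-DNF with the set of its terms.

\subsection{Partial Observability}
A {\em partial example} is a vector $\rho\in\{0,1,*\}^n$, where $*$ marks a hidden value. Examples are drawn independently from a masked distribution $M(D)$, which we abbreviate to $P$. For our purposes $P$ may be any distribution on $\{0,1,*\}^n$.

\paragraph{Proof system}
Fix a proof system and a knowledge base $KB$. Let $\phi|_\rho$ be the result of substituting the observed values of $\rho$ into a formula $\phi$. Then $\phi$ is {\em provable under $\rho$} if the system derives $\phi|_\rho$ from $KB|_\rho$. The system is {\em efficient} if this can be decided in polynomial time. Juba et al.\ also assume that proofs are preserved by restrictions; the argument below holds with or without that assumption.

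\subsection{Estimating Probabilities}
Let $Q$ be the empirical distribution of $m$ independent examples from $P$. The only outside result we use is the following.

\begin{lemma}[Chernoff Bound]\label{chernoff}
For every event $E$, $\theta>0$, and $\alpha\in(0,1]$,
\[
\Pr\big[\,|Q(E)-P(E)|>\alpha\max\{P(E),\theta\}\,\big]\le 2e^{-m\alpha^2\theta/3}.
\]
\end{lemma}
This form follows by putting $x=\alpha\max\{P(E),\theta\}$ in Bernstein's inequality, $\Pr[|Q(E)-P(E)|>x]\le2\exp\big(-mx^2/(2P(E)+2x/3)\big)$ \citep[Chapter~2]{blm13}.

\section{Abduction under Partial Observability}

A $k$-DNF $h$ {\em covers} $\rho$ if at least one of its terms is provable under $\rho$. Write $[h]$ for the set of partial examples that $h$ covers, so that
\[
[h\vee t]=[h]\cup[t].
\]
Let $B$ be the set of {\em bad} examples, those under which $\neg c$ is provable. We abbreviate
\[
P(h)=P([h]),\qquad P_B(h)=P([h]\cap B),
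\]
and define $Q(h)$ and $Q_B(h)$ in the same way.

\begin{definition}[Plausibility and Error; \citealp{jlm18}]
The {\em plausibility} of $h$ is $P(h)$. Its {\em error} is $P_B(h)/P(h)$, the probability that $\neg c$ is provable given that some term of $h$ is. An upper bound on the error is called {\em weak entailment}.
\end{definition}

\section{Greedy Abduction Algorithm}

We want a union of sets $[t]$ that is large and lies mostly outside $B$. This covering view is due to \citet{jlm18}, as is bounding the bad mass of each term of the target explanation by that of the whole target. They compare every term with the fixed budget $\mu\epsilon$, and so assume that $\mu$ has already been tuned to approximate the target's plausibility. We instead test the error of the whole formula, against a tolerance that rises by $\epsilon$ per round. The value $\mu$ then affects only the sample size.

\begin{algorithm}[ht]
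\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$KB$, query $c$, integer $1\le r\le|T|$, and $\mu,\epsilon,\delta,\gamma\in(0,1]$}
\Output{A $k$-DNF $h$}
\Begin{
Set $\alpha=\gamma/6$, \ $s=\lceil r\ln\frac1\alpha\rceil$, \ and
$m=\big\lceil\frac{3}{\alpha^2\epsilon\mu}\ln\frac{4(|T|+1)^s}{\delta}\big\rceil$.\;
Draw $m$ partial examples, and let $Q$ be their empirical distribution.\;
Let $h_0$ be the empty disjunction.\;
\For{$j=1,\ldots,s$}{
Call $g\in\{h_{j-1}\}\cup\{h_{j-1}\vee t:t\in T\}$ {\em allowed} if $Q_B(g)\le(r+j)\,\epsilon\,Q(g)$.\;
Let $h_j$ be an allowed $g$ with the largest $Q(g)$.\;
}
\Return{$h=h_s$.}
}
\caption{Greedy Abduction}\label{alg}
\end{algorithm}

Since $Q_B(h_0)=0$ and the tolerance only rises, $h_{j-1}$ is always allowed in round $j$. So the algorithm is well defined, and
\begin{equation}\label{invariant}
Q_B(h_j)\le(r+j)\,\epsilon\,Q(h_j)\qquad\text{for }0\le j\le s.
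\end{equation}

\begin{remark}
Inequality \eqref{key} below, and the geometric progress it yields, are the classical greedy analysis of \citet{nwf78}. The union bound over short formulas is the Occam argument of \citet{behw87}. What we add is the rising tolerance, and the observation that \eqref{key} also keeps the greedy step within it.
\end{remark}

\begin{theorem}[Implicit Abduction]\label{main}
Fix a constant $k$ and an efficient proof system. Suppose that some $r$-term $k$-DNF $h^*$ satisfies
\[
P(h^*)\ge(1+\gamma)\mu\qquad\text{and}\qquad P_B(h^*)\le(1-\gamma)\,\epsilon\,P(h^*).
\]
Then with probability at least $1-\delta$, Algorithm~\ref{alg} returns a $k$-DNF $h$ such that
\begin{compactenum}
\item $P(h)\ge\mu$ (Plausibility), and
\item $P_B(h)/P(h)\le(r+s)(1+\gamma)\epsilon<r\,(4+\ln\frac1\gamma)(1+\gamma)\,\epsilon$ (Weak Entailment).
\end{compactenum}
It runs in time polynomial in $n$, $|c|$, $|KB|$, $1/\mu$, $1/\epsilon$, $1/\gamma$, and $\log(1/\delta)$.
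\end{theorem}

The hypotheses on $h^*$ are those of Juba et al., and the two conclusions imply their plausibility bound $(1-\gamma)\mu$ and their error bound \eqref{old}.

\subsection{Proof of the Main Theorem}

Consider the events $[g]$ and $[g]\cap B$, where $g$ is a $k$-DNF with at most $s$ terms. There are at most $2(|T|+1)^s$ of them. By Lemma~\ref{chernoff} and a union bound, with probability at least $1-\delta$ every such event $E$ satisfies
\begin{equation}\label{close}
|Q(E)-P(E)|\le\alpha\max\{P(E),\epsilon\mu\}.
\end{equation}
Assume this from now on. It applies to the output $h$, and also to $h^*$, since $r\le s$.

\paragraph{Soundness.}
We show that both conclusions hold provided that
\begin{equation}\label{goal}
Q(h)\ge(1+\alpha)\mu.
\end{equation}
If $P(h)<\mu$, then \eqref{close} gives $Q(h)<\mu+\alpha\mu$, contrary to \eqref{goal}. So $P(h)\ge\mu$.

If $P_B(h)\le\epsilon\mu$, the error is therefore at most $\epsilon$. Otherwise, \eqref{close} and \eqref{invariant} give
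\[
(1-\alpha)P_B(h)\le Q_B(h)\le(r+s)\,\epsilon\,Q(h)\le(r+s)\,\epsilon\,(1+\alpha)P(h).
\]
Weak entailment follows, since $\frac{1+\alpha}{1-\alpha}\le1+\gamma$ and $r+s\le r(2+\ln\frac6\gamma)<r(4+\ln\frac1\gamma)$.

\paragraph{Completeness.}
It remains to establish \eqref{goal}. We begin with a deterministic fact about the loop.

\begin{claim}\label{greedy}
If $Q_B(h^*)\le\epsilon\,Q(h^*)$, then $Q(h)\ge(1-\alpha)Q(h^*)$.
\end{claim}

\begin{proof-of-claim}{\ref{greedy}}
Fix a round $j$ and write $f=h_{j-1}$. Let $t$ be a term of $h^*$ with the largest gain $\Delta=Q([t]\setminus[f])$, so that $Q(f\vee t)=Q(f)+\Delta$. Each of the $r$ terms of $h^*$ covers mass at most $\Delta$ outside $[f]$, so
\begin{equation}\label{key}
Q(h^*)\le Q(f)+r\Delta.
\end{equation}
We use this twice. First, $f\vee t$ is allowed: by $[t]\subseteq[h^*]$, \eqref{invariant}, the hypothesis, and \eqref{key},
\begin{align*}
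Q_B(f\vee t)&\le Q_B(f)+Q_B(h^*)\\
&\le(r+j-1)\,\epsilon\,Q(f)+\epsilon\,\big(Q(f)+r\Delta\big)\\
&\le(r+j)\,\epsilon\,\big(Q(f)+\Delta\big).
\end{align*}
Hence $Q(h_j)\ge Q(f)+\Delta$. Second, \eqref{key} says that $\Delta\ge(Q(h^*)-Q(f))/r$, and so
\[
Q(h^*)-Q(h_j)\le\big(1-\tfrac1r\big)\big(Q(h^*)-Q(h_{j-1})\big).
\]
After $s$ rounds, $Q(h^*)-Q(h)\le e^{-s/r}Q(h^*)\le\alpha\,Q(h^*)$.
\end{proof-of-claim}

Let $p=P(h^*)\ge(1+\gamma)\mu$. By \eqref{close}, $Q(h^*)\ge(1-\alpha)p$. Both $P_B(h^*)$ and $\epsilon\mu$ are at most $\epsilon p$, so \eqref{close} also gives
\[
Q_B(h^*)\le(1-\gamma)\epsilon p+\alpha\epsilon p\le(1-\alpha)\epsilon p\le\epsilon\,Q(h^*).
\]
Thus Claim~\ref{greedy} applies. As $\gamma=6\alpha\le1$, we obtain
\[
Q(h)\ge(1-\alpha)^2p\ge(1-2\alpha)(1+6\alpha)\mu\ge(1+\alpha)\mu,
\]
which is \eqref{goal}.

\paragraph{Running time.}
With $(|T|+1)m$ calls to the proof system, we record which examples are bad and which are covered by each term. The loop then takes $O(s|T|m)$ operations on this table. Since $r\le|T|\le(2n+1)^k$ and $k$ is constant, both counts are polynomial in the stated parameters. This proves Theorem~\ref{main}.\qed

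\subsection{Choice of Parameters}

The following two observations are not needed for the proof above.

\paragraph{Unknown $r$.}
It is enough to know an upper bound $R\ge r$, and $R=|T|$ always serves. Draw one sample of the size prescribed for $R$, run the loop with $r'=1,\ldots,R$ in place of $r$, and return the first output that satisfies \eqref{goal}. With probability at least $1-\delta$, \eqref{close} holds for all of these runs at once. Completeness shows that the search stops at some $r'\le r$, and soundness then gives both conclusions of the theorem.

\paragraph{Sample size.}
We use $m=\tilde O\big(\frac{rk}{\mu\epsilon\gamma^2}\log\frac n\delta\big)$ examples, which is the bound with which \citet{hjlw19} restate the theorem of Juba et al. The sample size printed in arXiv:1711.04438 lacks the factor $1/\epsilon$, but no algorithm can avoid it.

To see this, take $k=r=1$, $\gamma=\frac12$, $\mu=\frac13$, $\delta=\frac14$, an empty $KB$, attributes $x_1,x_2,y$, and $c=y$. For $i\in\{1,2\}$, let $P_i$ reveal exactly one of $x_1=1$ and $x_2=1$, each with probability $\frac12$. When it reveals $x_i$, it also reveals $y=0$ with probability $\beta$. All other values are hidden. Then $h^*=x_{3-i}$ meets the hypotheses for every $\epsilon$. An explanation with positive plausibility and error below $\beta/2$ must contain $x_{3-i}$ and omit $x_i$, so it identifies $i$. The total variation distance between $P_1$ and $P_2$ is $\beta$, so identifying $i$ with probability $\frac34$ requires $m\beta\ge\frac12$. Taking $\beta$ to be three times the promised error $\tilde O(\epsilon)$ gives $m=\tilde\Omega(1/\epsilon)$ as $\epsilon\to0$.

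\end{document}
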